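# Leader-Follower Density Control with Interacting Followers: Global Convergence on the Circle above an Explicit Leader Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a population of controlled leaders can bring diffusing, interacting followers to a prescribed density. Di Lorenzo, Maffettone and di Bernardo proved local convergence when diffusion dominates the interaction and the target is mildly concentrated. For smooth positive data on the circle, we prove global exponential convergence to every feasible target once the leader-to-follower mass ratio exceeds an explicit constant. This constant and the guaranteed rate are independent of the diffusion and of the target. The control is an explicit dynamic feedback when the equilibrium leader density is positive, and otherwise includes a precomputed rotation. For an attractive kernel, the uniform target and a sufficiently long interaction range, a refinement of our mass condition is within a factor of two of what any control needs at small diffusion. In every dimension, for gradient kernels with a nondegenerate leader kernel, we also obtain local exponential convergence with no restriction on diffusion or interaction strength, provided the equilibrium leader density is positive on a dense set.

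## I. Introduction

Many large groups can be steered only indirectly, through agents whose motion can be assigned. In leader-follower density control, each population is described by a density, and the leaders' velocity is designed so that the followers approach a target profile [2].

Di Lorenzo, Maffettone and di Bernardo [1] added follower-follower interactions to this problem. They characterized the targets $\bar\rho$ that a stationary leader density $\bar\sigma$ can sustain, and drove the leaders to $\bar\sigma$. Their convergence theorem [1, Thms. 2 and 3] assumes

$$
D\big(2-\|\Delta\log\bar\rho\|_\infty\big)>F:=2\big(\|\bar\rho\|_2\|\nabla\!\cdot g\|_2+\|\nabla\bar\rho\|_2\|g\|_2\big),\tag{1}
$$

where $D$ is the diffusion coefficient and $g$ is the follower-follower kernel. It concludes that small initial errors decay.

Condition (1) excludes weak noise, concentrated targets and kernels with a jump at the origin. Part of this limitation belongs to the controller: attracting followers can make the target unstable when the leaders stand still.

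Our approach is to let the leaders travel with the followers. On the circle, the follower density is the image of the target under an increasing map. We place the leaders at the image of $\bar\sigma$ under the same map. The cyclic order of the two populations is then the one they have at equilibrium. The jumps of the kernels drop out of the error dynamics, and the leaders' repulsion acts as a restoring force.

### A. Related works and main contributions

For non-interacting followers, global convergence was obtained in [2] under $\|\Delta\log\bar\rho\|_\infty<2$. Kalise, Moschen and Pavliotis stabilize unstable equilibria of McKean–Vlasov equations through external potentials [3], [4]. They have extended their method to several diffusing species with one species actuated [5], and to finite swarms [6]. Those results are local. In a fixed potential, global convergence is known for weak interactions and for convex free energies [7], [8], where the equilibrium is already stable.

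Our proof draws on two established ideas. One is to write one-dimensional aggregation equations in terms of the monotone transport map, where only convexity of the potential away from the origin matters [9], [10]. The other is the diameter estimate of consensus theory [11]. The local feedback of Section VI follows the convexification principle of [4].

For smooth positive targets and initial densities, we prove the following.

1. **Global convergence on the circle.** Under the mass condition $\lambda_0>0$ of (14), a target can be approached if and only if it is feasible. It can then be approached from every initial state, at an exponential rate independent of $D$ and of the target (Theorem 1 and Corollary 1). Theorem 1 needs only a weaker, target-dependent condition.
2. **A lower bound for all controls.** For an attractive kernel and the uniform target, this weaker condition is optimal at small diffusion up to a factor depending only on the interaction length. The factor is two for the length used in [1] (Theorem 2).
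3. **Local convergence without (1).** In any dimension, for gradient kernels with a nondegenerate leader kernel, (1) can be dropped if $\bar\sigma>0$ on a dense set. The same theorem recovers the convergence result of [1] for our class of data, with an exponential rate (Theorem 3).

Sections II and III give the model and the feasibility analysis. Sections IV, V and VI prove the three results in order.

## II. Model and Problem Statement

Let $\mathcal S=\mathbb R/2\pi\mathbb Z$. The leader density $\sigma$ and the follower density $\rho$ have masses $M^L,M^F>0$ and satisfy the model of [1],

$$
\sigma_t+(\sigma u)_x=0,\qquad \rho_t+(\rho v)_x=D\rho_{xx},\qquad v=f*\sigma+g*\rho,\tag{2}
$$

with $D>0$. The leader kernel $f=f_\ell$ is the odd periodic function

$$
f(x)=\frac{\sinh((\pi-x)/\ell)}{\sinh(\pi/\ell)},\qquad 0<x<2\pi .
$$

A prime on a kernel denotes its derivative on $(0,2\pi)$. We have $|f|\le1$ and

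$$
-C_\ell\le f'\le-c_\ell,\qquad c_\ell=\frac1{\ell\sinh(\pi/\ell)},\qquad C_\ell=c_\ell\cosh(\pi/\ell).\tag{3}
$$

The follower kernel $g$ is odd, periodic and Lipschitz on $(0,2\pi)$, and may jump at the origin. This includes the Morse kernels $g=f_{\ell_r}/\ell_r-\zeta f_{\ell_a}/\ell_a$ of [1].

Throughout, the target $\bar\rho$, of mass $M^F$, and the initial densities $\rho_0,\sigma_0$ are smooth and strictly positive. This is more regularity than the $H^2$ setting of [1]. A *control* is a smooth function $u$ on $\mathcal S\times[0,\infty)$. For every control, $|v|\le B:=M^L+M^F\|g\|_\infty$.

We use Aronson's Gaussian bounds [12], rescaled by $D$ in space and time. There is a constant $A$, depending only on $B$, such that every nonnegative periodic solution of $\rho_t+(\rho v)_x=D\rho_{xx}$ with $|v|\le B$ satisfies, for $0<\tau\le\min\{t,D\}$,

$$
\int_{\mathbb R}\frac{e^{-A|x-y|^2/(D\tau)}}{A\sqrt{D\tau}}\rho(y,t-\tau)\,dy\le\rho(x,t)\le\int_{\mathbb R}\frac{A\,e^{-|x-y|^2/(AD\tau)}}{\sqrt{D\tau}}\rho(y,t-\tau)\,dy.\tag{4}
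$$

### A. Problem Statement

The task is to find a control for which

$$
\|\rho(\cdot,t)-\bar\rho\|_2\to0\qquad(t\to\infty).\tag{5}
$$

We also measure the error in the $\infty$-Wasserstein distance $d_\infty$. This is the least $r$ such that one density can be transported to the other with no mass moving farther than $r$.

## III. Feasibility Analysis

For $h$ of zero mean, let $\partial^{-1}h$ be its zero-mean primitive, and set

$$
\mathcal Ch=\tfrac12h_x-\tfrac1{2\ell^2}\partial^{-1}h .
$$

This is the deconvolution used in [1], [2]. Since $\int f e^{-ikx}dx=-2ik/(k^2+\ell^{-2})$, we have $f*\mathcal Ch=h$. Hence

$$
\bar\sigma=\frac{M^L}{2\pi}+\mathcal C\Big(D\frac{\bar\rho_x}{\bar\rho}-g*\bar\rho\Big)
$$

is the unique function of mass $M^L$ satisfying

$$
f*\bar\sigma+g*\bar\rho=D\bar\rho_x/\bar\rho.\tag{6}
$$

**Definition 1 (Feasibility).** The target is *feasible* if $\bar\sigma\ge0$.

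Theorem 1 of [1] expresses this condition as bounds on $M^L$. It concerns stationary leaders, so we first check that moving leaders cannot enlarge the set of attainable limits.

**Proposition 1.** *If (5) holds for some control and some initial densities, then the target is feasible.*

*Proof.* Let $\sigma^\tau$ be the average of $\sigma$ over $[0,\tau]$. For smooth $\varphi$, average the identity

$$
\frac d{dt}\int\varphi\rho=\int(\varphi_xv+D\varphi_{xx})\rho
$$

over $[0,\tau]$. The left side tends to zero. By (5), the bound $|v|\le B$ and (6), we obtain

$$
\int\varphi_x\,\bar\rho\;f*(\sigma^\tau-\bar\sigma)\to0 .
$$

Along a subsequence, $\sigma^\tau$ converges weakly to a nonnegative measure $\sigma^\infty$ of mass $M^L$. We can pass to the limit because $f*(\varphi_x\bar\rho)$ is continuous. Thus $\bar\rho\,f*(\sigma^\infty-\bar\sigma)$ is constant. The constant is zero, since a convolution with $f$ has zero mean. The Fourier coefficients of $f$ do not vanish for $k\ne0$, so $\bar\sigma=\sigma^\infty\ge0$. ∎

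## IV. Control Design

Fix a feasible target. The controller has two parts: a *shape loop*, which brings the followers to a rotated copy of the target, and a rotation that leaves the shape loop unaffected.

### A. Leader Control Design

Let $\bar R(y)=\int_0^y\bar\rho$. The state of the shape loop is a cumulative distribution $R(x,t)$ with

$$
R(x+2\pi,t)=R(x,t)+M^F,\qquad R(x,0)=\int_0^x\rho_0 .
$$

Put $\tilde\rho=R_x$ and $S=\bar R^{-1}\circ R$, and let $T(\cdot,t)$ be the inverse of $S(\cdot,t)$. Then $T$ is increasing, $T(y+2\pi)=T(y)+2\pi$, and

$$
\tilde\rho(T)\,T_y=\bar\rho.\tag{7}
$$

Fix a gain $K>0$ and a smooth schedule $\varepsilon:[0,\infty)\to(0,1]$ with $\varepsilon(0)=1$ and $|\dot\varepsilon|\le K\varepsilon$. Define

$$
\mu_0(y)=\sigma_0(T(y,0))\,T_y(y,0),\qquad \mu=(1-\varepsilon)\bar\sigma+\varepsilon\mu_0 .
$$

The shape loop is

$$
R_t+\tilde vR_x=DR_{xx},\qquad \tilde v=f*\tilde\sigma+g*\tilde\rho,\qquad \tilde\sigma=\mu(S,t)\,S_x.\tag{8}
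$$

Thus $\tilde\sigma$ is the image of $\mu$ under $T$, and $\tilde\sigma(\cdot,0)=\sigma_0$. For $\varepsilon=e^{-Kt}$, this is the leader law of [1] applied in coordinates that move with the followers.

**Lemma 1.** *System (8) has a unique smooth solution for all $t\ge0$. The functions $\tilde\rho,\tilde\sigma,\tilde\rho_t,\tilde\sigma_t$ and all their spatial derivatives are bounded uniformly in time. For some $c>0$,*

$$
\tilde\rho\ge c,\qquad \tilde\sigma(\cdot,t)\ge c\min\mu(\cdot,t).
$$

The proof is in the Appendix.

Differentiating (8) in $x$ gives the follower equation for $\tilde\rho$. Moreover $S_t=-(\tilde v-D\tilde\rho_x/\tilde\rho)S_x$. It follows that $\tilde\sigma_t+(\tilde\sigma\tilde u)_x=0$, where

$$
\tilde u=\tilde v-D\frac{\tilde\rho_x}{\tilde\rho}-\dot\varepsilon\,\frac{[\partial^{-1}(\mu_0-\bar\sigma)](S)}{\tilde\sigma}.\tag{9}
$$

The first two terms are the velocity of the followers' mass. Since $\mu\ge\varepsilon\mu_0$, Lemma 1 shows that $\tilde u$ is bounded.

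To rotate the configuration, define

$$
\kappa=\frac{2\pi}{\int\tilde\rho^{-1}},\qquad q=\mathcal C\Big(1-\frac\kappa{\tilde\rho}\Big),\qquad \gamma=\tfrac12\big(1+\|q/\tilde\sigma\|_{H^1}^2\big)^{-1/2}.
$$

**Lemma 2 (Exact Rotation).** *Let $w(t)$ be smooth, with $w(0)=0$ and $|w|\le\gamma$. Let $\theta(t)=\int_0^tw$. Then*

$$
\rho(x,t)=\tilde\rho(x-\theta,t),\qquad \sigma(x,t)=(\tilde\sigma+wq)(x-\theta,t)\tag{10}
$$

*are positive and solve (2), with initial data $\rho_0,\sigma_0$ and control*

$$
u(x,t)=w+\left[\frac{\tilde\sigma\tilde u-\partial^{-1}(wq)_t}{\tilde\sigma+wq}\right](x-\theta,t).\tag{11}
$$

*Proof.* On $\mathcal S$ we have $\|h\|_\infty\le\|h\|_{H^1}$, so $|wq|\le\tilde\sigma/2$. This gives positivity. The leader equation follows from (9) by substitution.

The term $wq$ adds $w(1-\kappa/\tilde\rho)$ to the followers' velocity, and hence $w\tilde\rho-w\kappa$ to their flux. The spatial derivative of this extra flux is $w\tilde\rho_x$. It cancels the term $-w\tilde\rho_x$ in $\rho_t$. ∎

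Define the displacement, its mean and its oscillation by

$$
\xi(y,t)=T(y,t)-y,\qquad b(t)=\frac1{M^F}\int\xi\bar\rho,\qquad \omega(t)=\max\xi-\min\xi .
$$

When $\bar\sigma>0$, we choose

$$
\varepsilon=e^{-Kt},\qquad \dot\theta=w=-(1-e^{-Kt})\,\gamma\tanh\frac{K(\theta+b)}{\gamma}.\tag{12}
$$

**Remark 1.** Equations (11) and (12) define a time-varying dynamic feedback, initialized from $\rho_0$ and $\sigma_0$. It uses the current follower density and two scalar states, $\theta$ and $R(0,t)$. The time derivative in (11) can be eliminated using (8) and (12).

### B. Follower Stability Analysis

Set

$$
\nu(y)=\operatorname*{ess\,inf}_{0<r<2\pi}\big[-f'(r)\bar\sigma(y)-g'(r)\bar\rho(y)\big],\qquad \lambda=\int_{\mathcal S}\nu.\tag{13}
$$

The function $\nu$ may change sign. By (3), every feasible target satisfies

$$
\lambda\ge\lambda_0:=c_\ell M^L-\Lambda M^F,\qquad \Lambda:=\operatorname*{ess\,sup}_{(0,2\pi)}g'.\tag{14}
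$$

The number $\lambda_0$ depends only on the kernels and the masses.

**Lemma 3 (Contraction).** *For almost every $t$,*

$$
\dot\omega\le-\lambda\omega+4M^L\varepsilon,\qquad |\dot b|\le C_\ell M^L\omega+2M^L\varepsilon .
$$

*Proof.* Differentiating $R(T,t)=\bar R$ gives $T_t=(\tilde v-D\tilde\rho_x/\tilde\rho)(T)$. By (7),

$$
T_t=\tilde v(T)-\frac D{T_y}\frac{\bar\rho_y}{\bar\rho}+D\frac{T_{yy}}{T_y^2}.
$$

Let $h_z(r)=f(r)\bar\sigma(z)+g(r)\bar\rho(z)$. Change variables in the convolutions and subtract (6). This gives

$$
\xi_t=D\frac{\xi_{yy}}{T_y^2}+D\frac{\bar\rho_y}{\bar\rho}\frac{\xi_y}{T_y}+\int_{y-2\pi}^y\Big[h_z\big(T(y)-T(z)\big)-h_z(y-z)\Big]dz+\varepsilon E,\tag{15}
$$

where

$$
E(y,t)=\int f\big(T(y)-T(z)\big)(\mu_0-\bar\sigma)(z)\,dz,\qquad |E|\le2M^L .
$$

Because $T$ is increasing, both arguments of $h_z$ in (15) lie in $(0,2\pi)$. On that interval $h_z'\le-\nu(z)$. The two arguments differ by $\xi(y)-\xi(z)$.

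Let $y_+$ be a maximum point of $\xi$ and $y_-$ a minimum point. At $y_+$ we have $\xi_y=0$, $\xi_{yy}\le0$ and $\xi(y_+)-\xi(z)\ge0$ for all $z$. Therefore

$$
\xi_t(y_+)\le-\lambda\xi(y_+)+\int\nu\xi+2M^L\varepsilon .
$$

In the same way,

$$
\xi_t(y_-)\ge-\lambda\xi(y_-)+\int\nu\xi-2M^L\varepsilon .
$$

The function $\omega$ is locally Lipschitz, and $\dot\omega=\xi_t(y_+)-\xi_t(y_-)$ almost everywhere. On subtracting, the term $\int\nu\xi$ cancels, whatever the sign of $\nu$. This proves the first estimate.

For the second, the oddness of $g$ gives

$$
M^F\dot b=\int(\tilde v\tilde\rho-D\tilde\rho_x)=\int\tilde\rho\,f*\tilde\sigma .
$$

Multiplying (6) by $\bar\rho$ and integrating gives $\int\bar\rho\,f*\bar\sigma=0$. Hence

$$
M^F\dot b=\int\bar\rho(y)\left\{\int_{y-2\pi}^y\big[f(T(y)-T(z))-f(y-z)\big]\bar\sigma(z)\,dz+\varepsilon E\right\}dy .
$$

The claim follows from (3). ∎

**Theorem 1 (Global Exponential Convergence).** *Let $D>0$, let the target be feasible, and suppose $\lambda>0$. For all smooth positive initial densities there is a bounded control such that $\sigma$ stays positive and*

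$$
d_\infty(\rho(\cdot,t),\bar\rho)\le Ce^{-\lambda t}.
$$

*For every $k\ge0$ and $\lambda'<\lambda$, it also satisfies*

$$
\|\rho(\cdot,t)-\bar\rho\|_{H^k}+\|\sigma(\cdot,t)-\bar\sigma\|_{H^k}\le C_{k,\lambda'}e^{-\lambda't}.
$$

*If $\bar\sigma>0$, the feedback (11)–(12) with any $K>\lambda$ has these properties. The prefactors and the bound on the control may depend on all the data, including $D$.*

*Proof.* Fix $K>\lambda$ and write $p=\theta+b$.

*Case 1: $\bar\sigma>0$.* Use (12). Lemma 3 gives $\omega+|\dot b|\le Ce^{-\lambda t}$. By Lemma 1, $\tilde\sigma$ is bounded below, so $\gamma\ge\gamma_0>0$. For $s\ge0$, the quantity $\gamma\tanh(s/\gamma)$ is nondecreasing in $\gamma$. Hence, almost everywhere,

$$
\frac d{dt}|p|\le-(1-e^{-Kt})\,\gamma_0\tanh\frac{K|p|}{\gamma_0}+Ce^{-\lambda t}.
$$

It follows that $\tanh(K|p|/\gamma_0)$ is integrable in time. Since $p$ is Lipschitz, $p\to0$. For large $t$, the first term on the right is then at most $-K'|p|$ with $\lambda<K'<K$. We conclude that $|p|+|w|\le Ce^{-\lambda t}$.

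*Case 2: $\min\bar\sigma=0$.* First consider the shape loop with $\varepsilon\equiv1$. Then $\mu=\mu_0>0$, and Lemma 1 gives $\gamma\ge\gamma_0>0$ for all times. Put $t_0=1+\pi/\gamma_0$.

Now choose a schedule with $\varepsilon=1$ on $[0,t_0]$ and $\dot\varepsilon=-K\varepsilon$ for $t\ge t_0+1$. By uniqueness, $\gamma\ge\gamma_0$ still holds on $[0,t_0]$. By Lemma 3, $b$ has a limit $b_\infty$, and $\omega+|b-b_\infty|\le Ce^{-\lambda t}$.

The shape loop does not depend on $w$. Since $\gamma_0t_0>\pi$, we can choose a smooth $w$ supported in $(0,t_0)$ with

$$
|w|\le\gamma_0,\qquad \int w\equiv-b_\infty\pmod{2\pi}.
$$

Then $\operatorname{dist}(p,2\pi\mathbb Z)\le Ce^{-\lambda t}$.

*Conclusion.* In both cases, Lemma 2 provides a positive solution of (2). The map $T+\theta$ transports $\bar\rho$ to $\rho$. It moves each point of the circle by at most

$$
\omega+\operatorname{dist}(p,2\pi\mathbb Z)\le Ce^{-\lambda t},
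$$

which proves the estimate in $d_\infty$.

The same map transports $\mu$ to $\sigma-wq(\cdot-\theta)$. Testing against $\varphi\in H^2$ and using $\|\varphi\|_{C^1}\le C\|\varphi\|_{H^2}$, we obtain

$$
\|\rho-\bar\rho\|_{H^{-2}}+\|\sigma-\bar\sigma\|_{H^{-2}}\le Ce^{-\lambda t}.
$$

Both errors are bounded in every $H^N$ by Lemma 1. Interpolation gives decay in $H^k$ at rate $\lambda(N-k)/(N+2)$, which exceeds $\lambda'$ for large $N$.

It remains to bound $u$. In Case 2 with $t\ge t_0$, it is a rotation of the bounded field $\tilde u$. In all remaining situations, $\tilde\sigma$ is bounded below. Lemma 1 then bounds $q$, $q_t$ and $\dot\gamma$, and $w,\dot w$ are bounded by their definitions. Thus (11) is bounded. ∎

Combining Theorem 1 with Proposition 1 and (14) gives an exact criterion.

**Corollary 1.** *Suppose*

$$
\frac{M^L}{M^F}>\Lambda\,\ell\sinh(\pi/\ell).
$$

*For every $D>0$ and every smooth positive target, the following are equivalent:*

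1. *The target is feasible.*
2. *Some control achieves (5) from some smooth positive initial state.*
3. *From every smooth positive initial state, a bounded control achieves (5) at every exponential rate below $\lambda_0$.*

If $g$ is nonincreasing on $(0,2\pi)$, the hypothesis holds for every positive leader mass. This includes the purely repulsive kernels of [1] and the case $g=0$.

### C. Example

Take the two Morse kernels simulated in [1], with $\ell=\pi$ and $M^L+M^F=1$. Then $c_\ell\approx0.271$. Write $s=1-x/\pi$.

For $(\ell_r,\ell_a,\zeta)=(\pi/2,\pi,1)$,

$$
\pi^2g'=\frac{\cosh s}{\sinh1}-\frac{4\cosh2s}{\sinh2},\qquad \Lambda\approx-0.026 .
$$

Corollary 1 therefore applies at every leader mass. The regulation trial in [1] has $M^L=0.25$, for which $\lambda_0\approx0.087$. Condition (1) fails in that trial. Its left side is $0.02$, while $F$ is infinite because $g$ jumps, and exceeds $0.15$ even if the jump is ignored.

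For $(\ell_r,\ell_a,\zeta)=(\pi/15,\pi/2,2)$,

$$
\pi^2g'=\frac{8\cosh2s}{\sinh2}-\frac{225\cosh15s}{\sinh15},\qquad \Lambda\approx0.35 .
$$

Corollary 1 applies for $M^L\ge0.57$. This covers the upper part of the feasible interval, reported in [1] as approximately $[0.25,0.63]$. Theorem 3 below gives local convergence on the whole interval.

## V. An Obstruction at Low Leader Mass

Consider the attractive kernel $g=-\chi f$ with $\chi>0$. It is the Morse kernel with $\ell_r=\ell_a=\ell$ and $\zeta=1+\chi\ell$. The uniform target is feasible at every leader mass, with $\bar\sigma$ uniform.

If $M^L>\chi M^F$, then (13) gives $\lambda=c_\ell(M^L-\chi M^F)>0$. Theorem 1 then yields global convergence for every $D$. We now show that a leader mass of this order is necessary.

**Theorem 2 (Persistent Cluster).** *Let $g=-\chi f$, and suppose*

$$
M^L\max\{2,\cosh(\pi/\ell)\}<\chi M^F .
$$

*There are a smooth positive $\rho_0$ and a number $D_0>0$ such that, for every $D<D_0$, every $\sigma_0$ and every control,*

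$$
\Big|\int e^{ix}\rho(x,t)\,dx\Big|\ge\frac{M^F}2\qquad\text{for all }t\ge0 .
$$

*In particular, the followers cannot converge to the uniform target.*

For $\ell=\pi$ the maximum equals $2$, so the thresholds in Theorems 1 and 2 differ by a factor of two.

*Proof.* Put $n=\rho/M^F$, $m=M^L$ and $\alpha=\chi M^F$, so that $v=f*(\sigma-\alpha n)$. The distributional derivative of $f$ is $f'$ plus twice the Dirac mass at the origin. By (3),

$$
v_x\ge a-2\alpha n,\qquad a:=\alpha c_\ell-mC_\ell>0.\tag{16}
$$

Write $\int e^{ix}n=(1-J)e^{i\psi}$, and use the moving coordinate $z=x-\psi$ while $J<1$. Then

$$
\int n\sin z=0,\qquad J=\int n(1-\cos z),
$$

and (2) gives

$$
\dot J=\int nv\sin z+D(1-J),\qquad (1-J)\dot\psi=\int nv\cos z.\tag{17}
$$

Since $|\int nv|=|\int n\,f*\sigma|\le m$, we have $|\dot\psi|\le(m+BJ)/(1-J)$.

*Choice of constants.* Because $\alpha>2m$, there is $r\in(0,\pi/4)$ such that

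$$
4c:=\alpha f(4r)-2m>0 .
$$

Set $\eta=c^2/(16\alpha)$. Choose $j\in(0,1/2)$ so small that $\delta=j/(1-\cos(r/2))$ satisfies

$$
2A\delta\le\eta,\qquad 2\alpha\delta+\frac{m+Bj}{1-j}\le m+2c.\tag{18}
$$

Put

$$
n_*=\min\Big\{\frac a{8\alpha},\frac{cj}{28(\alpha+c)}\Big\}.
$$

Take a smooth positive initial density with $J(0)<j$ and $n<n_*$ for $r\le|z|\le\pi$. Finally, let $D$ be small. The smallness required below does not depend on the leaders.

Suppose that $J$ first reaches $j$ at time $t_*$. On $[0,t_*]$, the mass of $n$ in $|z|\ge r/2$ is at most $\delta$.

*Step 1: the drift near the cluster points inward.* For $r\le z\le2r$, we have $f*n\ge f(4r)-2\delta$. By (18) and symmetry,

$$
v-\dot\psi\le-2c\ \text{ on }[r,2r],\qquad v-\dot\psi\ge2c\ \text{ on }[-2r,-r].\tag{19}
$$

*Step 2: the density at $z=\pm r$ is at most $\eta/D$.* For $t\le D$, (4) bounds $n$ by a constant independent of $D$, which suffices. For $t\ge D$, apply (4) with $\tau=D$. During that time the center $\psi$ moves by at most $r/4$. At time $t-D$, the mass within distance $r/4$ of either evaluation point is therefore at most $\delta$. The remaining part of the Gaussian integral is exponentially small. Hence $Dn\le A\delta+o(1)\le\eta$ as $D\to0$.

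*Step 3: little mass lies outside the cluster.* On $[r,2\pi-r]$, define

$$
\Phi=n_*+E_1+E_2,\qquad E_1(z)=\frac\eta De^{-c(z-r)/D},\qquad E_2(z)=E_1(2\pi-z).
$$

We claim that $n<\Phi$ up to time $t_*$. This holds initially, and it holds at the endpoints by Step 2. At a first interior contact, (16) gives

$$
0\le D\Phi_{zz}-(v-\dot\psi)\Phi_z-a\Phi+2\alpha\Phi^2.\tag{20}
$$

By symmetry, assume the contact has $z\le\pi$, so that $E_2\le E_1$. The choices of $n_*$ and $\eta$ give

$$
-a\Phi+2\alpha\Phi^2\le-an_*+4\alpha n_*^2+16\alpha E_1^2\le-\frac{an_*}2+\frac{c^2}DE_1 .
$$

The right side of (20) is therefore at most

$$
-\frac{an_*}2+\frac cD\,(2c+v-\dot\psi)E_1+\frac CDE_2 ,
$$

with $C$ independent of $D$ and of the leaders. The middle term is nonpositive for $z\le2r$ by (19), and is $O(D^{-2}e^{-cr/D})$ for $z\ge2r$. The last term is also $O(D^{-2}e^{-cr/D})$. For small $D$ the sum is negative, contradicting (20).

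Integrating $\Phi$, we find that the mass of $n$ in $2r\le|z|\le\pi$ is at most $7n_*$ for small $D$.

*Step 4: $J$ decreases at $t_*$.* Let $N=\int n|\sin z|$. Since $f$ is odd and $|f|\le1$,

$$
\int nv\sin z\le mN-\frac\alpha2\iint(\sin z-\sin z')f(z-z')\,n(z)n(z')\,dz\,dz' .
$$

For $|z|,|z'|\le2r$,

$$
(\sin z-\sin z')f(z-z')\ge f(4r)\,|\sin z-\sin z'| .
$$

The remaining pairs have product mass at most $14n_*$, and on them this inequality fails by at most $4$. Jensen's inequality and $\int n\sin z=0$ give

$$
\iint|\sin z-\sin z'|\,n(z)n(z')\,dz\,dz'\ge N .
$$

Finally, $|\sin z|\ge1-\cos z$ for $|z|\le\pi/2$, so $N\ge j-14n_*$ at time $t_*$. By (17),

$$
\dot J(t_*)\le D-2cN+28\alpha n_*\le D-2cj+28(\alpha+c)n_*\le D-cj<0 .
$$

This contradicts the definition of $t_*$. Hence $J<j<1/2$ for all times. ∎

## VI. Extension to Higher Dimensions

The argument of Section IV uses the order of the circle. This section gives a local result that holds in every dimension $d\ge1$ and does not require $\lambda>0$.

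Consider (2) on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, with $f=-\nabla V$ and $g=-\nabla W$. Assume that $V$ and $W$ are even and Lipschitz, and that $\hat V(k)\ne0$ for $k\ne0$. These assumptions hold in Section II and for the periodized exponential kernels of [1]. Feasibility now means that some smooth $\bar\sigma\ge0$ of mass $M^L$ makes

$$
D\log\bar\rho+W*\bar\rho+V*\bar\sigma
$$

constant.

### A. Control design

Put $e=\rho-\bar\rho$, $\varepsilon=\exp(-Kt)$ and

$$
\phi[e]=V*e-\frac1{M^L}\int\bar\sigma\,V*e .
$$

For a gain $\beta\ge0$, prescribe

$$
\sigma=\varepsilon\sigma_0+(1-\varepsilon)\,\bar\sigma\,(1+\beta\phi[e]),\qquad u=-\frac{\nabla\Delta^{-1}\sigma_t}{\sigma}.\tag{21}
$$

Here $\sigma_t$ is computed from the follower equation. The profile $\sigma$ has mass $M^L$, and it is positive as long as $\beta\|\phi[e]\|_\infty\le1$. For $\beta=0$, it is the leader trajectory of [1].

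### B. Followers' stability analysis

On zero-mean functions in $L^2(\Omega)$, define

$$
Q_\beta(e)=\int\Big(D\frac{e^2}{\bar\rho}+e\,W*e+\beta\bar\sigma\,\phi[e]^2\Big).
$$

We call $Q_\beta$ *coercive* if $Q_\beta(e)\ge c\|e\|_2^2$ for some $c>0$.

**Theorem 3 (Local Exponential Convergence).** *Under the assumptions of this section, let the target be feasible.*

1. *Suppose $Q_\beta$ is coercive, and fix $K_0>0$. There is $\eta>0$ such that, if $K\ge K_0$ and*
$$\|e(\cdot,0)\|_2^2+K^{-1}\|\sigma_0-\bar\sigma\|_1^2\le\eta,$$
*then under (21) the leader density stays positive and $\|e\|_2$ decays exponentially.*
2. *If $\bar\sigma>0$ on a dense set, then $Q_\beta$ is coercive for all large $\beta$.*
3. *Condition (1) implies that $Q_0$ is coercive.*

*Proof.* *Part 1.* The closed-loop follower equation is semilinear and has bounded drift. It has a global smooth positive solution by the argument in the Appendix, with Hölder norms in place of Sobolev norms. Define

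$$
\mathcal Ke=W*e+\beta V*(\bar\sigma\phi[e]),\qquad \mathcal He=De/\bar\rho+\mathcal Ke .
$$

The operator $\mathcal H$ is symmetric, and $Q:=Q_\beta(e)=\int e\,\mathcal He$. By feasibility,

$$
e_t=\nabla\cdot\big(\bar\rho\nabla\mathcal He+e\nabla\mathcal Ke+\varepsilon\rho\nabla r\big),\qquad r=V*(\sigma_0-\bar\sigma-\beta\bar\sigma\phi[e]).
$$

Testing with $2\mathcal He$ and using Young's inequality gives

$$
\dot Q\le-\int\bar\rho\,|\nabla\mathcal He|^2+\int\bar\rho^{-1}\,|e\nabla\mathcal Ke+\varepsilon\rho\nabla r|^2 .
$$

Since $e$ has zero mean, Poincaré's inequality gives $Q\le C\|e\|_2\|\nabla\mathcal He\|_2$. By coercivity, the first integral is thus at least $2\alpha Q$ for some $\alpha>0$. With $\delta=\|\sigma_0-\bar\sigma\|_1$, we also have

$$
\|\nabla\mathcal Ke\|_\infty\le C\|e\|_2,\qquad \|\nabla r\|_\infty\le C(\delta+\|e\|_2).
$$

Hence there is $Q_*>0$, independent of $K$ and of the initial data, such that $Q\le Q_*$ implies both $\beta\|\phi[e]\|_\infty\le1$ and

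$$
\dot Q\le-\alpha Q+C\varepsilon^2(Q+\delta^2).
$$

As long as $Q\le Q_*$, Gronwall's inequality yields

$$
Q(t)\le\exp\Big(\frac C{2K_0}\Big)\Big[Q(0)\exp(-\alpha t)+C\delta^2\int_0^t\exp\big(-\alpha(t-s)-2Ks\big)\,ds\Big].
$$

For small $\eta$, the right side stays below $Q_*$. The estimate therefore holds for all times, and its right side decays exponentially.

*Part 2.* The forms $Q_\beta$ increase with $\beta$. If none is coercive, there are zero-mean functions $e_n$ with $\|e_n\|_2=1$ and $Q_n(e_n)\le1/n$. Pass to a weak limit $e$. Convolutions with $V$ and $W$ are compact, so $\int\bar\sigma\phi[e]^2=0$. The continuous function $V*e$ is then constant on a dense set, hence everywhere. Since $\hat V(k)\ne0$ for $k\ne0$, we get $e=0$. Consequently $\int e_n\,W*e_n\to0$, and

$$
\liminf Q_n(e_n)\ge D/\max\bar\rho>0 ,
$$

a contradiction.

*Part 3.* Take $\beta=0$. Define $\|e\|_{-1}^2=\int\bar\rho|\nabla\varphi|^2$, where $-\nabla\cdot(\bar\rho\nabla\varphi)=e$. Since $W$ is Lipschitz, $|\int e\,W*e|\le C\|e\|_{-1}\|e\|_2$. Thus

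$$
Q_0(e)\ge c\|e\|_2^2-C\|e\|_{-1}^2.\tag{22}
$$

By compactness, $Q_0$ attains a minimum $\vartheta$ on the set $\|e\|_{-1}=1$. A minimizer satisfies $\mathcal He=\vartheta\varphi+\text{const}$. It therefore lies in $H^1$ and solves $-\nabla\cdot(\bar\rho\nabla\mathcal He)=\vartheta e$. Testing with $e$, as in the energy estimate of [1], gives

$$
\begin{aligned}
\vartheta\|e\|_2^2&=D\|\nabla e\|_2^2+\frac D2\int e^2\Delta\log\bar\rho+\int e\,\nabla\cdot(\bar\rho\,g*e)\\
&\ge\tfrac12\big[D(2-\|\Delta\log\bar\rho\|_\infty)-F\big]\|e\|_2^2 .
\end{aligned}
$$

Under (1), $\vartheta>0$. Combining $Q_0\ge\vartheta\|\cdot\|_{-1}^2$ with (22) proves coercivity. ∎

**Remark 2.** On the circle, an analytic target has an analytic $\bar\sigma$. Part 2 therefore covers every feasible von Mises target, including those exactly at a feasibility threshold.

**Remark 3 (Stationary leaders can fail).** Suppose $Q_0(h)<0$ for some smooth zero-mean $h$, and keep $\sigma\equiv\bar\sigma$. The free energy

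$$
\mathcal E(\rho)=D\int\rho\log(\rho/\bar\rho)+\tfrac12\int e\,W*e
$$

is nonincreasing, and $\mathcal E(\bar\rho+sh)=\tfrac12s^2Q_0(h)+o(s^2)$ is negative for small $s\ne0$. Since $\mathcal E\ge-C\|e\|_2^2$, these arbitrarily small errors do not tend to zero.

For $g=-\chi f$ and the uniform target, $h=\cos x$ has this property when $D<\chi M^F/(\pi(1+\ell^{-2}))$. If also $M^L>\chi M^F$, the controller of [1] fails locally, while that of Theorem 1 converges globally.

## VII. Conclusions

On the circle, moving the leaders with the followers makes feasibility sufficient for global exponential convergence above an explicit mass ratio, at any positive diffusion. Some condition on the mass is unavoidable, because attracting followers can form a cluster that no control disperses. Local convergence needs no such condition when the equilibrium leader density is positive on a dense set.

We have not determined the exact threshold between Theorems 1 and 2, and the global theorem is one-dimensional. The feedback also uses spatial derivatives of the follower density. Its behavior under estimation errors and in finite swarms remains to be studied.

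## Appendix: Proof of Lemma 1

Write $\tilde\sigma=s(R,t)R_x$, where $s(\cdot,t)=(\mu/\bar\rho)\circ\bar R^{-1}$. The function $s(\cdot,t)$ is smooth and $M^F$-periodic, and all its derivatives are bounded uniformly in $t$.

For the periodic unknown $R-M^Fx/(2\pi)$, equation (8) is a semilinear heat equation. Its nonlinearity is locally Lipschitz from $H^{k+1}$ to $H^k$ for every $k\ge1$. It therefore has a unique smooth local solution, which continues as long as these norms stay bounded [13, Ch. 3].

The derivative $\tilde\rho=R_x$ solves $\tilde\rho_t+(\tilde v\tilde\rho)_x=D\tilde\rho_{xx}$. It is therefore positive and has mass $M^F$. Hence $\tilde\sigma$ is positive with mass $M^L$, and $|\tilde v|\le B$. Applying (4) with $\tau=\min\{t,D\}$ gives

$$
0<c\le\tilde\rho\le C
$$

uniformly in time. The lower bound on $\tilde\sigma$ follows.

For higher derivatives, use Duhamel's formula

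$$
\tilde\rho(t)=e^{tD\partial_x^2}\rho_0-\int_0^t\partial_xe^{(t-t')D\partial_x^2}(\tilde v\tilde\rho)(t')\,dt'
$$

and the Fourier multiplier bound

$$
\|\partial_xe^{tD\partial_x^2}\|_{H^a\to H^{a+3/4}}\le Ct^{-7/8}e^{-Dt/2}.
$$

The right side is integrable on $(0,\infty)$. A uniform bound on $\tilde v\tilde\rho$ in $H^a$ thus gives a uniform bound on $\tilde\rho$ in $H^{a+3/4}$. We already have such a bound for $a=0$.

For $a\ge3/4$, the space $H^a$ is an algebra, and convolution with $f$ or $g$ is bounded on it. A bound on $\tilde\rho$ in $H^a$ then bounds $s(R,t)$, $\tilde\sigma$ and $\tilde v\tilde\rho$ in $H^a$. By induction, $\tilde\rho$ and $\tilde\sigma$ are uniformly bounded in every Sobolev space.

By (8), so is $R_t$. In particular $R$ grows at most linearly in time, and the solution is global. The bounds on $\tilde\rho_t$ and $\tilde\sigma_t$ follow from those on $R_t$ and from $|\dot\varepsilon|\le K$. ∎
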